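# Reparameterized Matrix-valued Neurons Can Learn Every Two-layer Network via Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex-valued neuron can learn more than a real-valued one, and a reparameterization can remove the slowdown caused by its extra freedom. These facts have been proved for one target neuron and two-dimensional inputs, with a small constant probability. We show that the same two ideas, taken one step further, reach entire networks. We replace the weights of a neuron by complex matrices, reparameterize them to have orthonormal rows, and train them with an alignment loss. The target is any two-layer network of $k$ real- or complex-valued neurons on Gaussian inputs, with arbitrary dimension, activations, phases, biases, and signs.

Fix a degree $q$, and let the matrices have size at least $k(q+1)^2$. We prove that at every parameter the expected loss has negative curvature proportional to its value. Consequently, gradient descent converges globally with probability one and learns the target up to its degree-$q$ truncation. The eventual rate is linear and does not deteriorate with over-parameterization. With small perturbations, polynomially many iterations suffice from every initialization, without any separation or conditioning assumption. For bias-free zReLU networks with nonnegative output weights and unknown phases, a stochastic version reaches square loss $\varepsilon$ with $\mathrm{poly}(d,k,1/\varepsilon)$ samples and time.

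**Keywords:** Complex-valued Neural Networks, Two-layer Network Learning, Gradient Descent, Global Convergence, Reparameterization

## 1. Introduction

Complex-valued neural networks (CVNNs) compute in a larger number system than real-valued ones, which makes them natural models for signals that carry a phase (Lee et al., 2022). Their approximation theory is well developed (Zhang et al., 2022; Voigtlaender, 2023). Much less is known about what the larger number system does for optimization.

Wu et al. (2023, 2026) studied this issue for a single neuron. They proved that a complex-valued neuron learns both real- and complex-valued neurons, that it learns the former slowly, and that reparameterizing its phase restores a linear rate. Behind their work is the question of whether one can learn everything in this way at no extra cost. They left open high dimensions, biases, over-parameterization, high-probability guarantees, finite samples, and general targets.

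Once the target has several neurons, new obstacles appear even in the real case. The square loss has spurious local minima for orthonormal targets (Safran and Shamir, 2018). Adding neurons to the learner is the usual remedy, but redundant neurons turn linear convergence into polynomial convergence (Xu and Du, 2023). This leads to two questions.

*Can one neuron over a larger number system learn a whole network via gradient descent?*

*Can it do so without spurious minima, flat saddles, or slow convergence?*

We answer both questions positively for a neuron whose weights are complex matrices. Table 1 compares our results with those of Wu et al. (2026).

**Table 1:** Learning guarantees. The first two rows concern a reparameterized complex-valued neuron, and the others a reparameterized matrix-valued neuron. The rate in the third row refers to the excess over a truncation error that can be made arbitrarily small.

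| Target | Dimension | Probability | Guarantee |
|---|---|---|---|
| One real-valued neuron | $d=1$ | constant | linear rate (Wu et al., 2026) |
| One complex-valued neuron, restricted phase | $d=1$ | constant | $O(t^{-1})$ (Wu et al., 2026) |
| Any two-layer network | any | $1$ | linear rate (Theorem 4) |
| Any zReLU network | any | $1-\delta$ | polynomially many iterations (Corollary 6) |
| Any positive zReLU network | any | $1-\delta$ | polynomial samples and time (Theorem 7) |

- **Matrix-valued neurons can learn every two-layer network.** Theorem 3 finds a direction of negative curvature at every non-optimal parameter. Theorem 4 shows that projected gradient descent reaches a global minimum almost surely, at an eventually linear rate.

- **Matrix-valued neurons learn in polynomially many iterations.** The bound in Theorem 5 holds from every initialization and is uniform over targets. The target may have many more neurons than input coordinates, and its neurons may be nearly parallel or nearly cancel.

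- **Matrix-valued neurons can learn unknown phases from finite samples.** Theorem 7 gives a polynomial-time stochastic gradient method for positive networks of discontinuous zReLU neurons, each with its own unknown phase.

Two limits on the scope should be stated now. First, the matrices are trained with an alignment or correlation loss, and the square loss is used for the output weights and for evaluation. Second, the results for arbitrary signs concern the expected loss, as in Wu et al. (2026). Polynomial total time cannot be expected in that generality (Diakonikolas et al., 2020; Li et al., 2025).

Section 2 reviews earlier work, and Section 3 defines the model. Sections 4, 5, and 6 present the three contributions. Section 7 discusses open problems. All proofs are in the appendices.

## 2. Related Works

**Complex- and Matrix-valued Networks.** Andoni et al. (2014) and Liu (2021) used complex perturbations to rule out local minima. Our comparison of the directions $\Delta$ and $\mathrm i\Delta$ follows that idea. Matrix-valued weights appear in AlgebraNets (Hoffmann et al., 2020) and in matrix exponential layers (Fischbacher et al., 2020). Our orthonormality constraint is a version of the canonical form of matrix product states (Pérez-García et al., 2007). Furman et al. (2026) showed that minimum-norm local minima of tree tensor networks are global, and that this property is compatible with hardness. Our iteration bounds require a quantitative curvature estimate in addition to the absence of spurious minima.

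**Network Learning via Gradient Descent.** Global convergence of ordinary narrow networks is known for special targets, such as one neuron (Xu and Du, 2023) or two neurons (Li et al., 2026). The work closest in aim is that of Ge et al. (2018), who designed a loss without spurious minima for positive networks. They require linearly independent weights, hence no more neurons than input coordinates, and their bounds depend on a condition number. We need none of these restrictions. Gradient methods can also emulate general algorithms on specially wired and initialized networks (Abbe et al., 2021). Such emulations give no information about the landscape or about other initializations.

**Network Learning via Moments.** Building on Liu and Li (2022), Diakonikolas and Kane (2024) compressed high-order moment tensors one order at a time. They learned positive ReLU networks in time $\mathrm{poly}(d,k)2^{\mathrm{poly}(1/\varepsilon)}$. Diakonikolas et al. (2026) and Zheng (2026) recently obtained fully polynomial algorithms, so polynomial learnability of positive *real-valued* networks is not our contribution. We borrow from this line of work the observation that the relevant tensors lie in nested subspaces of small dimension. We show that gradient descent on one shared weight matrix finds all these subspaces at once. Theorem 7 also covers a larger class, since positive ReLU networks are convex functions and a non-degenerate zReLU neuron is not.

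## 3. Preliminaries

**Notations.** Let $D=2d$ and $x\sim\mathcal N(0,I_D)$. Write $x_{\mathbb C}\in\mathbb C^d$ for the vector whose real and imaginary parts are the two halves of $x$. Let $R_\theta$ be the rotation of $\mathbb R^D$ that multiplies $x_{\mathbb C}$ by $\mathrm e^{\mathrm i\theta}$. The zReLU activation with phase $\psi\in[0,\pi/2]$ is $\sigma_\psi(z)=\mathrm{Re}(z)\,\mathbb I(|\arg z|\le\psi)$. The choice $\psi=\pi/2$ gives ReLU.

We write $A^*$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean or Frobenius norm. Gradients and Hessians refer to the real inner product $\mathrm{Re}\operatorname{tr}(A^*B)$. The partial trace over the leftmost tensor factor is $\operatorname{Tr}_1$, so that $\operatorname{tr}[(I_D\otimes A)T]=\operatorname{tr}[A\operatorname{Tr}_1T]$. The symmetric Hermite tensors $h_j$ are defined by
$$\exp(u^\top x-\|u\|^2/2)=\sum_{j\ge0}\langle h_j(x),u^{\otimes j}\rangle/\sqrt{j!}\,.$$

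**Target Networks.** A *two-layer network* is a function
$$f^\star(x)=\sum_{i=1}^k g_i\big(v_{i,\mathbb C}^\top\overline x_{\mathbb C}\big),\qquad \|v_i\|=1,$$
with arbitrary square-integrable $g_i:\mathbb C\to\mathbb R$, scaled so that $\mathbb E[f^\star(x)^2]\le2$. Its Hermite coefficients are $H_j=\mathbb E[f^\star(x)h_j(x)]$. It is a *zReLU network* if
$$g_i(z)=a_i\sigma_{\psi_i}(z+b_i),\qquad \sum_i|a_i|\le1,\qquad |b_i|\le1.$$
A zReLU network is *positive* if all $a_i\ge0$ and all $b_i=0$. Labels satisfy $\mathbb E[y\mid x]=f^\star(x)$ and $\operatorname{Var}(y\mid x)\le1$.

**Matrix-valued Neurons.** Fix a size $m$, a degree $q\ge1$, and an integer $S\ge4q^2$. The neuron has one weight $M_a\in\mathbb C^{m\times m}$ for each input coordinate, and an initial state $e\in\mathbb C^m$. Put
$$M=[M_1,\dots,M_D],\qquad W=[e,M]\in\mathbb C^{m\times(1+Dm)},\qquad M(u)=\sum_a u_aM_a.$$
The input is fed to the neuron in $S$ random pieces
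$$\xi_s=x/S+(\gamma_s-\bar\gamma)/\sqrt S,$$
where $\gamma_1,\dots,\gamma_S$ are fresh standard Gaussian vectors with average $\bar\gamma$. The pieces sum to $x$, and they are independent with law $\mathcal N(0,I_D/S)$. The features of the neuron are the normalized homogeneous parts of
$$\big(I+M(\xi_S)\big)\cdots\big(I+M(\xi_1)\big)e.$$
Explicitly, define $X_0=1$, $C_0=e$, and
$$X_j=S^{j/2}\binom Sj^{-1/2}\sum_{s_1<\dots<s_j}\xi_{s_j}\otimes\dots\otimes\xi_{s_1},\qquad C_j=M(I_D\otimes C_{j-1}),\qquad \Pi_j=C_j^*C_j.$$
Thus $C_j(u_j\otimes\dots\otimes u_1)=M(u_j)\cdots M(u_1)e$. With output weights $p_j\in\mathbb C^m$, the neuron outputs
$$f_{W,p}=\mathrm{Re}\sum_{j=0}^q p_j^*C_jX_j.$$
The tensors $X_j$ are discrete multiple Wiener integrals (Itô, 1951). They are used in the analysis and are never formed by the algorithm.

For $m=1$, the output averaged over the splitting is a complex-valued neuron with a learnable polynomial activation. For diagonal $M_a$, it is a two-layer network of $m$ such neurons. The new freedom is that the weights need not commute.

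**Reparameterization.** We set
$$W=P(V)=(VV^*)^{-1/2}V.$$
The map $P$ is the nearest-point projection onto the compact manifold $\mathcal W=\{W:WW^*=I_m\}$. For a loss $L$ on $\mathcal W$, we write $\mathcal L=L\circ P$.

**Losses.** The matrices are trained with a form of kernel-target alignment (Cristianini et al., 2001). For two independent examples, the second marked with a prime, let
$$L_{\rm al}(W)=\mathbb E\Big[yy'\sum_{0\le j\le n\le q}\mathrm{Re}\;X_n'^{\top}\big(I_{D^{n-j}}\otimes(I-\Pi_j)\big)X_n\Big].$$
Each term measures the alignment with the labels that is lost when $j$ factors pass through the neuron. The integrand can be computed in polynomial time (Appendix A).

The output weights are then set to $p_j=\mathbb E[yC_jX_j]$. This is one gradient step of unit size on $\frac12\mathbb E(y-f_{W,p})^2$ from $p=0$. We denote the resulting square loss by $\mathcal R(W)=\mathbb E(f_{W,p}-f^\star(x))^2$. The expectation includes the splitting. By Markov's inequality, one may also freeze a draw of the $\gamma_s$ and obtain a deterministic predictor.

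Our optimization results use only the following structure.

**Definition 1** *A loss on $\mathcal W$ is admissible if*
$$L(W)=\sum_{j=0}^q\operatorname{tr}[(I-\Pi_j)T_j]$$
*for positive semidefinite matrices $T_j$, not all zero, with $\operatorname{tr}T_j\le2$ and $\operatorname{Tr}_1T_{j+1}\preceq T_j$. Its rank is $r=\sum_j\operatorname{rank}T_j$. Its gap $\mu$ is the smallest positive eigenvalue of any $T_j$.*

**Lemma 2** *For every two-layer network, $L_{\rm al}$ is identically zero or admissible with rank $r<k(q+1)^2$. Moreover,*
$$\mathcal R(W)\le\varepsilon_0+L_{\rm al}(W),\qquad\text{where}\quad\varepsilon_0=\sum_{j>q}\|H_j\|^2+\frac{q^2}{S}.$$
*For zReLU networks, $\varepsilon_0\le O(q^{-1/4})+q^2/S$ with an absolute constant.*

If $L_{\rm al}\equiv0$, every $W$ is optimal, so we disregard this case.

**Learning Algorithm and Initialization.** Projected gradient descent starts from $W_0=P(V_0)$, where $V_0$ has independent standard complex Gaussian entries. It iterates
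$$W_{t+1}=P\big(W_t-\eta\nabla\mathcal L(W_t)\big).\tag{1}$$

## 4. Matrix-valued Neurons Can Learn Every Two-layer Network

Subsection 4.1 describes the landscape, and Subsection 4.2 derives global convergence.

### 4.1 A Landscape without Spurious Minima or Flat Saddles

**Theorem 3** *Let $L$ be admissible with rank $r<m$. At every $W\in\mathcal W$ there is a unit tangent vector $\Delta$ such that*
$$\nabla^2\mathcal L(W)[\Delta,\Delta]\le-\frac{L(W)}{2r(q+1)}.$$
*In particular, if $m\ge k(q+1)^2$, then for every two-layer network of $k$ neurons, every local minimum of $L_{\rm al}$ has value zero and satisfies $\mathcal R(W)\le\varepsilon_0$.*

The bound holds at all points, whether stationary or not. It involves neither the dimension nor the angles between target neurons. The size condition is sharp up to one, because zero loss requires $m\ge r$.

**Challenges.** The loss is a polynomial of degree $2q+2$ in which the same weights act at every step. A change that helps one degree may hurt another. Moreover, a high-order component of the target reaches the output through a product of many weights, and such products usually create very flat saddles.

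The proof has three ingredients. First, orthonormal rows make each step of the neuron an orthogonal projection. The loss is therefore comparable to the total mass discarded in single steps, and some direction $\omega$ carries a $1/r$ fraction of that mass. Second, since $m>r$, some state $\zeta$ is unused. As in low-rank semidefinite optimization (Journée et al., 2010), we can turn this spare state toward $\omega$ at no cost. Third, the features are holomorphic in the weights, so the remaining interference term has opposite signs along $\zeta\omega^*$ and $\mathrm i\zeta\omega^*$. Appendix B gives the details.

### 4.2 Global Convergence at a Linear Rate

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $L$ be admissible with rank $r<m$ and gap $\mu$, and let $0<\eta\le c(q+1)^{-4}$. With probability one, the iterates (1) converge to a zero of $L$, and there is a finite $t_0$ such that*
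$$L(W_t)\le\Big(1-\frac{\eta\mu}{128}\Big)^{t-t_0}\qquad\text{for all }t\ge t_0.$$
*In particular, for every two-layer network and every $m\ge k(q+1)^2$, training on $L_{\rm al}$ gives $\mathcal R(W_t)\le\varepsilon_0+(1-\eta\mu/128)^{t-t_0}$ for $t\ge t_0$.*

The allowed step size and the contraction factor do not depend on $m$. Surplus size therefore causes no asymptotic slowdown, in contrast to surplus neurons (Xu and Du, 2023) or a surplus phase parameter (Wu et al., 2023). The time $t_0$ depends on the problem and on the initialization.

**Challenges.** Theorem 3 and the stable manifold theorem give convergence to a global minimum, but no rate. The minimizers are not isolated, and over-parameterized losses are often flatter than quadratic near their minimizers.

We show that at a point of small loss the neuron acts almost isometrically on the ranges of the $T_j$. We replace this action by an exact isometry and realize it by a small unitary rotation of $W$. This produces an exact minimizer within distance $8\sqrt{L/\mu}$, which implies the linear rate. The proof is in Appendix C.

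**Summary.** One neuron of size $k(q+1)^2$ learns every network of $k$ neurons, up to $\varepsilon_0$, without knowing its activations. The same proof applies to any sum of $k$ functions that each depend on at most $s$ directions, provided $m>k\binom{q+s}{s}$.

## 5. Matrix-valued Neurons Learn in Polynomially Many Iterations

Theorem 4 does not bound $t_0$, and $\mu$ may be tiny when target neurons nearly coincide. Both quantities disappear from the bound if we add small perturbations. A *round* replaces $W$ by $P(W+\rho u)$, where $u$ is uniform in the unit ball of $\mathbb C^{m\times(1+Dm)}$, and then performs $T$ steps of (1).

**Theorem 5** *For $\varepsilon,\delta\in(0,1)$ there are parameters $\eta,\rho,\nu,T,J$, depending only on $d,m,q,\varepsilon,\delta$, with*
$$\eta^{-1},\ \rho^{-1},\ \nu^{-1},\ T,\ J\ \le\ \mathrm{poly}\big(d,m,q,1/\varepsilon,\log(1/\delta)\big),$$
*such that the following holds. For every admissible $L$ of rank less than $m$ and every initial point, the result $W$ of $J$ rounds satisfies $\Pr[L(W)\le\varepsilon]\ge1-\delta$. This remains true if every gradient has an error of norm at most $\nu$, which may depend on the past.*

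**Corollary 6** *For every zReLU network of $k$ neurons, perturbed gradient descent on $L_{\rm al}$ with $m=O(k\varepsilon^{-8})$ reaches $\mathcal R(W)\le\varepsilon$ with probability at least $1-\delta$. It does so from every initialization, within $\mathrm{poly}(d,k,1/\varepsilon,\log(1/\delta))$ iterations.*

The proof follows the "improve or localize" method (Jin et al., 2021; see Criscitiello and Boumal, 2019, for manifolds). A round that makes no progress stays near its starting point, where the dynamics is nearly linear. By Theorem 3, this is possible only when the perturbation falls in a thin slab. Appendix D gives a self-contained argument, since we need to allow gradient errors and to control the last iterate.

## 6. Matrix-valued Neurons Can Learn Unknown Phases from Finite Samples

Wu et al. (2026) pointed out that the empirical square loss of a zReLU neuron is piecewise constant in its phase, so sample gradients carry no information about the phase. A matrix-valued neuron avoids this difficulty because its loss on each example is a polynomial in $W$. The remaining issue is variance, which we control with a loss that is linear in the label.

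Let $\alpha_j=\prod_{s=0}^{j-1}(1-s/S)$ and
$$\kappa_j=(-1)^{j+1}\,2^{j-3/2}\,\Gamma(j-\tfrac12)\big/\sqrt{(2j)!}\,.$$
Define a linear functional on real tensors of order $2j$ by
$$\mathcal A_j[u_{2j}\otimes\dots\otimes u_1]=\mathrm{Re}\;e^*M(u_{2j})^*\cdots M(u_{j+1})^*M(u_j)\cdots M(u_1)e.$$
For each example, draw a uniform angle $\varphi$ and use the correlation loss
$$\ell(W)=-y\sum_{j=0}^q\frac{\mathcal A_j\big[R_\varphi^{\otimes2j}X_{2j}\big]}{\kappa_j\sqrt{\alpha_{2j}}}.\tag{2}$$

**Theorem 7** *Let $f^\star$ be a positive zReLU network of at most $k$ neurons, with arbitrary unknown directions and phases. Run the rounds of Section 5 from any initialization, using fresh minibatch gradients of $\ell\circ P$. Then estimate $p_j=\mathbb E[yC_jX_j]$ by an average $\hat p_j$ over one more minibatch. For parameters depending only on $d,k,\varepsilon,\delta$, this procedure uses $\mathrm{poly}(d,k,1/\varepsilon,1/\delta)$ samples and time, and*
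$$\Pr\big[\mathbb E(f_{W,\hat p}-f^\star(x))^2\le\varepsilon\big]\ge1-\delta.$$

Time is counted in arithmetic operations, random draws, and evaluations of $P$. We have not tried to reduce the degree of the polynomial.

**Challenges.** The Hermite coefficients of a zReLU neuron oscillate with its phase, so positive output weights do not directly give positive semidefinite moments. Also, $q$ is polynomial in $1/\varepsilon$, so a variance of order $2^q$ would be too large.

The random rotation in (2) turns every target neuron into a nonnegative multiple of the modulus $|z|$, which makes the expected loss admissible. An explicit expansion then shows that the rotated moments dominate the original ones up to a polynomial factor. Hence the matrices can be trained on rotated inputs, and the output weights recover the dependence on the phases. The variance is polynomial because the entries of the $X_j$ are orthonormal and the $C_j$ are contractions. Appendix E contains the proof.

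## 7. Conclusions and Prospects

Enlarging the number system of a neuron and reparameterizing it is enough to learn whole two-layer networks. With complex matrix weights, orthonormal rows, and one spare dimension, the alignment loss has negative curvature proportional to its value and grows quadratically away from its minimizers. These two properties give global convergence, a linear rate, and polynomial iteration bounds. For positive zReLU networks they also give polynomial sample complexity.

Several questions remain. We do not know whether joint training on the square loss has similar guarantees, or whether the perturbations in Theorem 5 can be removed. Our features rely on Gaussian inputs, and our polynomial bounds are far from practical. It would also be useful to identify the signed networks that admit an admissible loss of small variance.

## Appendix A. Useful Lemmas

Put $F_j=\mathbb E[yX_j]$. Note that $\alpha_j\ge1-j^2/(2S)$.

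**Lemma 8** *The entries of $X_0,\dots,X_S$ are orthonormal, and $F_j=\sqrt{\alpha_j}\,H_j$.*

**Proof.** Each entry is a sum of $\binom Sj$ multilinear monomials in independent centered variables. Each monomial has second moment $S^{-j}$ and occurs in only one entry. This proves orthonormality.

Under the density $\exp(u^\top x-\|u\|^2/2)$, the pieces $\xi_s$ are independent with mean $u/S$. So $X_j$ has mean $\sqrt{\alpha_j/j!}\,u^{\otimes j}$, while $h_j(x)$ has mean $u^{\otimes j}/\sqrt{j!}$. These densities span a dense subspace of the square-integrable functions of $x$. Hence $\mathbb E[X_j\mid x]=\sqrt{\alpha_j}\,h_j(x)$. The claim follows because the $\gamma_s$ are independent of $(x,y)$. □

**Lemma 9** *On $\mathcal W$ we have $\sum_{j\le q}C_jC_j^*\preceq I_m$. Within distance $1/10$ of $\mathcal W$, the first three derivatives of $P$ are bounded by an absolute constant. In the same region, an admissible $\mathcal L$ and its first three derivatives are bounded by $K=c_0(q+1)^4$, where $c_0$ is absolute.*

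**Proof.** The first claim follows by induction from
$$\sum_{j\le n}C_jC_j^*=ee^*+M\Big(I\otimes\sum_{j<n}C_jC_j^*\Big)M^*\preceq WW^*.$$
In the stated region $\|VV^*-I\|_{\rm op}\le0.21$. Differentiating the binomial series of $(VV^*)^{-1/2}$ term by term gives the second claim.

The matrix $\Pi_j$ is a product of $2j+2$ contractions. Each is a block of $P(V)$, or its adjoint, tensored with an identity. By the product rule, the derivatives of $\Pi_j$ of order at most three in unit directions have operator norm $O((q+1)^3)$. Now use $\operatorname{tr}T_j\le2$ and sum over $j$. □

In particular, $0\preceq\Pi_j\preceq I$ and $\sum_j\operatorname{tr}\Pi_j\le m$. If $L(W)=0$, each $\Pi_j$ is the identity on the range of $T_j$, which forces $r\le m$.

We also use the following standard facts at $W\in\mathcal W$.

- The normal space is $\{AW:A=A^*\}$, and $P(W+AW)=W$ for small Hermitian $A$.
- The derivative $P'(W)$ is the orthogonal projection onto the tangent space. Hence $\nabla\mathcal L(W)$ is tangent.
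- Since $P(V)$ is a nearest point, $\|P(V)-W\|\le2\|V-W\|$.

**Lemma 10** *Every zReLU network satisfies $\sum_{j>q}\|H_j\|^2=O(q^{-1/4})$.*

**Proof.** By the triangle inequality, it suffices to treat $g(z)=\sigma_\psi(z+b)$ with $\psi>0$. Let $z,z''$ be independent standard Gaussian vectors in the plane, and put $z'=z\cos t+z''\sin t$ with $t=q^{-1/2}$. Then
$$|g(z)-g(z')|\le|z-z'|+(|z|+1)\,\mathbb I(\text{exactly one of }z,z'\text{ is active}).$$
The active region is an intersection of two half-planes. The stationary curve $s\mapsto z\cos s+z''\sin s$ crosses a given line at most twice per period, so a line separates $z$ from $z'$ with probability at most $t/\pi$. The Cauchy–Schwarz inequality gives $\mathbb E(g(z)-g(z'))^2=O(\sqrt t)$. The left side equals $2\sum_j(1-\cos^jt)\|H_j\|^2$, and $\cos^jt\le\mathrm e^{-1/2}$ for $j>q$. □

**Proof of Lemma 2.** By independence,
$$L_{\rm al}=\sum_{j\le n\le q}F_n^\top\big(I\otimes(I-\Pi_j)\big)F_n.$$
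This has the form in Definition 1 with
$$T_q=F_qF_q^\top,\qquad T_j=F_jF_j^\top+\operatorname{Tr}_1T_{j+1}.$$
Thus $\operatorname{Tr}_1T_{j+1}\preceq T_j$ and $\operatorname{tr}T_j\le\sum_n\|H_n\|^2\le2$.

The $i$-th neuron depends only on the plane $\mathcal V_i=\operatorname{span}(v_i,R_{\pi/2}v_i)$. Its Hermite coefficient of order $n$ therefore lies in
$$\operatorname{Sym}^n\mathcal V_i\subset(\mathbb R^D)^{\otimes(n-j)}\otimes\operatorname{Sym}^j\mathcal V_i.$$
So the range of the real matrix $T_j$ lies in $\sum_i\operatorname{Sym}^j\mathcal V_i$, which has dimension at most $k(j+1)$. Summing gives $r\le k(q+1)(q+2)/2<k(q+1)^2$.

Since $p_j=C_jF_j$, the output is $\sum_j\langle\mathrm{Re}(\Pi_j)F_j,X_j\rangle$. By Lemma 8 and $0\preceq\Pi_j\preceq I$,
$$\begin{aligned}\mathcal R(W)&=\mathbb E[f^\star(x)^2]-\sum_{j\le q}\|F_j\|^2+\sum_{j\le q}\|\mathrm{Re}(I-\Pi_j)F_j\|^2\\&\le\varepsilon_0+\sum_{j\le q}F_j^\top(I-\Pi_j)F_j.\end{aligned}\tag{3}$$
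The last sum is at most $L_{\rm al}(W)$ because $F_jF_j^\top\preceq T_j$. Lemma 10 gives the final claim. □

**Evaluating the losses.** Put $z_0(s)=e$ for all $s$. For $j\ge1$, put $z_j(0)=0$ and
$$z_j(s)=z_j(s-1)+M(\xi_s)z_{j-1}(s-1).$$
Then $z_j(S)$ equals $C_jX_j$ up to normalization. The same recursion, with rotated pieces and with adjoints at levels $j+1,\dots,2j$, evaluates (2).

For $L_{\rm al}$ we use the recursion of Király and Oberhauser (2019):
$$\mathcal K_{j,j}(s,s')=z_j'(s')^*z_j(s),\qquad \mathcal K_{j,n+1}(s,s')=\sum_{t\le s,\ t'\le s'}\xi_t^\top\xi'_{t'}\;\mathcal K_{j,n}(t-1,t'-1).$$
Up to normalization, $\mathcal K_{j,n}(S,S)=X_n'^\top(I\otimes\Pi_j)X_n$. Starting instead from $\mathcal K_{0,0}=1$ gives $X_n'^\top X_n$. All these values and their gradients take $\mathrm{poly}(d,m,S)$ operations.

## Appendix B. Proof of Theorem 3

Write $\|A\|_j=\|AT_j^{1/2}\|$, so that $L=\sum_j(\operatorname{tr}T_j-\|C_j\|_j^2)$. Define
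$$U_0=\begin{pmatrix}1\\0\end{pmatrix},\qquad U_j=\begin{pmatrix}0\\ I_D\otimes C_{j-1}\end{pmatrix}\quad(j\ge1),\qquad Q=I-W^*W.$$
Then $C_j=WU_j$, and $Q$ is the orthogonal projection onto $\ker W\ne\{0\}$.

**Step 1: the loss is controlled by the discarded mass.** Let $L_j=\operatorname{tr}[(I-\Pi_j)T_j]$. We have $\Pi_j=U_j^*U_j-U_j^*QU_j$, with $U_0^*U_0=1$ and $U_j^*U_j=I\otimes\Pi_{j-1}$. Hence $L_0=\|QU_0\|_0^2$, and for $j\ge1$,
$$L_j=\|QU_j\|_j^2+\operatorname{tr}[(I-\Pi_{j-1})\operatorname{Tr}_1T_j]\le\|QU_j\|_j^2+L_{j-1}.$$
It follows that $L\le(q+1)\sum_j\|QU_j\|_j^2$.

**Step 2: choice of the direction.** The matrix $\sum_jQU_jT_jU_j^*Q$ is positive semidefinite and supported on $\ker W$. It has rank at most $r$ and trace at least $L/(q+1)$. So there is a unit vector $\omega\in\ker W$ with
$$\sum_j\|\omega^*U_j\|_j^2\ge\frac{L}{r(q+1)}.\tag{4}$$
The ranges of the matrices $C_jT_j^{1/2}$ span a space of dimension at most $r<m$. Choose a unit vector $\zeta\in\mathbb C^m$ orthogonal to this space, and put $\Delta=\zeta\omega^*$ and $E=\zeta\zeta^*W$.

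Since $W\Delta^*=0$, both $\Delta$ and $\mathrm i\Delta$ are unit tangent vectors. For $\tau\in\mathbb C$ we have $(W+\tau\Delta)(W+\tau\Delta)^*=I+|\tau|^2\zeta\zeta^*$. Therefore
$$P(W+\tau\Delta)=W+\tau\Delta-\tfrac12|\tau|^2E+O(|\tau|^3).$$
Each $C_j$ is a holomorphic polynomial in $W$. Its value at this point is thus
$$C_j+\tau C_j'[\Delta]+\tfrac12\tau^2C_j''[\Delta,\Delta]-\tfrac12|\tau|^2C_j'[E]+O(|\tau|^3).\tag{5}$$

**Step 3: the first derivatives.** For any direction $B$, we have $C_0'[B]=BU_0$ and
$$C_j'[B]=BU_j+M(I\otimes C_{j-1}'[B]).$$
Since $M$ is a contraction, admissibility gives
$$\|M(I\otimes A)\|_j^2\le\operatorname{tr}[A^*A\operatorname{Tr}_1T_j]\le\|A\|_{j-1}^2$$
for every $A$. Consequently,
$$\|C_j'[B]-BU_j\|_j\le\|C_{j-1}'[B]\|_{j-1}.\tag{6}$$
Take $B=E$. The choice of $\zeta$ gives $\|EU_j\|_j=\|\zeta^*C_j\|_j=0$. By (6) and induction, $\|C_j'[E]\|_j=0$ for all $j$.

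Next take $B=\Delta$. By (6), $\|\omega^*U_j\|_j\le\|C_j'[\Delta]\|_j+\|C_{j-1}'[\Delta]\|_{j-1}$, where the last term is absent for $j=0$. Squaring, summing, and using (4), we obtain
$$4\sum_j\|C_j'[\Delta]\|_j^2\ge\frac{L}{r(q+1)}.\tag{7}$$

**Step 4: cancellation.** Substitute (5) into $L$, first for real $\tau$ and then for imaginary $\tau$. The terms with $C_j'[E]$ vanish by Step 3. The terms with $C_j''$ have opposite signs in the two cases. Hence
$$\nabla^2\mathcal L(W)[\Delta,\Delta]+\nabla^2\mathcal L(W)[\mathrm i\Delta,\mathrm i\Delta]=-4\sum_j\|C_j'[\Delta]\|_j^2.$$
By (7), one of the two terms is at most $-L/(2r(q+1))$.

At a local minimum the Hessian of $\mathcal L$ is positive semidefinite, so $L=0$ there. Lemma 2 gives the last assertion. □

## Appendix C. Proof of Theorem 4

We first prove the theorem, using an error bound established in Subsection C.1. Choose $c$ so that $\eta K$ is at most a small absolute constant. Write $L_t=L(W_t)$ and $\nabla_t=\nabla\mathcal L(W_t)$.

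**Step 1: the iterates converge.** Lemma 9 gives
$$L_{t+1}\le L_t-\tfrac\eta2\|\nabla_t\|^2,\qquad\|W_{t+1}-W_t\|\le2\eta\|\nabla_t\|.\tag{8}$$
So $L_t$ decreases to some $L_\infty$, and $\nabla_t\to0$. If $L_t=L_\infty$ for some $t$, the sequence is constant from then on.

Otherwise we argue as Absil et al. (2005). Let $W_\infty$ be an accumulation point. Since $\mathcal L$ is real analytic, the Łojasiewicz inequality $\|\nabla\mathcal L\|\ge c'|\mathcal L-L_\infty|^a$ holds near $W_\infty$ for some $c'>0$ and $a\in(0,1)$. While $W_t$ is in this neighborhood, (8) and concavity give
$$\|W_{t+1}-W_t\|\le\frac{4}{c'(1-a)}\Big[(L_t-L_\infty)^{1-a}-(L_{t+1}-L_\infty)^{1-a}\Big].$$
The right side telescopes. After a sufficiently late and close visit, the sequence therefore stays in the neighborhood and converges to $W_\infty$, which is stationary.

**Step 2: the limit is almost surely a zero.** We use Theorem 2 of Lee et al. (2017). It concerns a $C^1$ map of a manifold to itself whose differential is everywhere invertible. It states that the initial points whose orbits converge to a fixed point where the differential has an eigenvalue of modulus greater than one form a null set.

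Let $\Phi$ be the map (1). For tangent $B$, Lemma 9 gives $\|\Phi'(W)[B]-B\|\le O(\eta K)\|B\|$, so the differential is invertible. At a stationary point it equals the compression of $I-\eta\nabla^2\mathcal L$ to the tangent space. If $L>0$ there, Theorem 3 provides an eigenvalue greater than one. Since $W_0$ is uniform on $\mathcal W$, we have $L_\infty=0$ almost surely.

**Step 3: the rate.** Suppose that $L=L(W)>0$ is small. Lemma 11 gives a zero $W'$ with $s=\|W-W'\|\le8\sqrt{L/\mu}$. The function $\phi(t)=\mathcal L(W'+t(W-W'))$ satisfies $\phi(0)=\phi'(0)=0$ and $|\phi'''|\le Ks^3$. By Taylor's formula,
$$s\,\|\nabla\mathcal L(W)\|\ge\phi'(1)\ge2L-Ks^3\ge L$$
once $L$ is small enough. Thus $\|\nabla\mathcal L(W)\|^2\ge\mu L/64$. By (8), $L_{t+1}\le(1-\eta\mu/128)L_t$ for all large $t$. Choose $t_0$ beyond this point with $L_{t_0}\le1$. The bound on $\mathcal R$ follows from Lemma 2. □

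### C.1 An Error Bound

**Lemma 11** *If $L(W)\le\mu/(64r)$, there is $W'\in\mathcal W$ with $L(W')=0$ and $\|W'-W\|\le8\sqrt{L(W)/\mu}$.*

**Proof.** Let the columns of $B_j$ be an orthonormal basis of the range of $T_j$, with $B_0=1$. Since $\operatorname{Tr}_1T_j\preceq T_{j-1}$, this range lies in $\mathbb C^D\otimes\operatorname{ran}T_{j-1}$. So $B_j=(I\otimes B_{j-1})A_j$ for an isometry $A_j$, that is, a matrix with orthonormal columns.

For $Y=[Y_0,\dots,Y_q]\in\mathbb C^{m\times r}$, where $Y_j$ has $\operatorname{rank}T_j$ columns, define
$$\mathcal U(Y)=\begin{pmatrix}1&0&\cdots&0\\0&(I\otimes Y_0)A_1&\cdots&(I\otimes Y_{q-1})A_q\end{pmatrix}.$$
If $Y$ is an isometry, so is $\mathcal U(Y)$. If in addition $W'\in\mathcal W$ satisfies $W'\mathcal U(Y)=Y$, then induction gives $C_j(W')B_j=Y_j$, and hence $L(W')=0$. We construct such $Y$ and $W'$.

Let $Z=[C_0B_0,\dots,C_qB_q]$. Then $W\mathcal U(Z)=Z$, and $Z$ is a contraction by Lemma 9. Put
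$$\lambda=r-\|Z\|^2=\sum_j\operatorname{tr}[(I-\Pi_j)B_jB_j^*]\le L(W)/\mu.$$
Take a polar decomposition $Z=Y(Z^*Z)^{1/2}$ with $Y$ an isometry. The singular values of $Z$ lie in $[0,1]$, so $\|Y-Z\|\le\lambda$. Comparing columns gives $\|\mathcal U(Y)-\mathcal U(Z)\|\le\sqrt r\,\lambda$. The columns of $\mathcal U(Z)$ have norm at most one, so
$$\|\mathcal U(Z)-W^*Z\|^2=\|\mathcal U(Z)\|^2-\|Z\|^2\le\lambda.$$
The isometries $E_1=W^*Y$ and $E_2=\mathcal U(Y)$ therefore satisfy
$$\|E_2-E_1\|\le\sqrt\lambda+(\sqrt r+1)\lambda\le2\sqrt\lambda.$$

Let $\Xi=E_2E_1^*+(I-E_2E_2^*)(I-E_1E_1^*)$. Then $\Xi E_1=E_2$, $\Xi^*E_2=E_1$, and
$$\Xi-I=(E_2-E_1)E_1^*-E_2(E_2-E_1)^*(I-E_1E_1^*).$$
Thus $\|\Xi-I\|\le4\sqrt\lambda\le1/2$, and $\Xi$ is invertible. The matrix $\Omega=\Xi(\Xi^*\Xi)^{-1/2}$ is a nearest unitary matrix to $\Xi$, so $\|\Omega-I\|\le8\sqrt\lambda$. Since $\Xi^*\Xi E_1=E_1$, we also have $\Omega E_1=E_2$.

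Set $W'=W\Omega^*$. Then $W'\in\mathcal W$, $W'\mathcal U(Y)=WE_1=Y$, and $\|W'-W\|\le8\sqrt\lambda$. □

## Appendix D. Proofs of Theorem 5 and Corollary 6

Divide the loss and the gradient errors by $K$, and multiply the step size by $K$. The iterates are unchanged. In these units $\mathcal L$ and its first three derivatives are bounded by one, and the goal is $L\le2\varepsilon'$ with $\varepsilon'=\varepsilon/(2K)$.

Let $\eta$ be a small absolute constant, and let $N=2m(1+Dm)$ be the real dimension of the ambient space. For a large absolute constant $c_1$, put
$$\lambda_0=\frac{\varepsilon'}{2m(q+1)},\qquad T=\Big\lceil\frac{c_1N}{\lambda_0^4}+\log_2\frac{17}\delta\Big\rceil,$$
$$\rho=T^{-3/2},\qquad\nu=\rho^2,\qquad\vartheta=\frac{7\rho^2}\eta,\qquad J=\Big\lceil\frac6\vartheta\Big\rceil.$$

**Proof of Theorem 5.** Let $\Psi_l$ be the value of $2^{(L-\varepsilon')/\vartheta}$ after $l$ rounds. We apply Lemma 12 below. If the current loss exceeds $\varepsilon'$, the conditional expectation of $\Psi_{l+1}$ is at most $(\frac34\cdot\frac12+\frac14\cdot2)\Psi_l=\frac78\Psi_l$. Otherwise $\Psi_{l+1}\le2$. Hence
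$$\mathbb E\Psi_J\le(7/8)^J2^{1/\vartheta}+16\le17.$$
For large $c_1$ we have $\varepsilon'/\vartheta\ge T$. Markov's inequality gives $\Pr[L>2\varepsilon']\le17\cdot2^{-T}\le\delta$. □

**Proof of Corollary 6.** By Lemma 2, we can choose $q=O(\varepsilon^{-4})$ and $S=O(q^2/\varepsilon)$ so that $\varepsilon_0\le\varepsilon/2$. Take $m=k(q+1)^2$ and apply Theorem 5 with accuracy $\varepsilon/2$. □

### D.1 Optimization Behavior in One Round

**Lemma 12** *A round never increases $L$ by more than $\vartheta$. If it starts at a point $W$ with $L(W)>\varepsilon'$, then with probability at least $3/4$ it decreases $L$ by at least $\vartheta$, whatever the gradient errors are.*

**Proof.** Let $W_0=P(W+\rho u)$ and $W_{t+1}=P(W_t-\eta G_t)$, where $\|G_t-\nabla_t\|\le\nu$ and $\nabla_t=\nabla\mathcal L(W_t)$. All implied constants below are absolute. Smoothness gives
$$L(W_{t+1})\le L(W_t)-\tfrac\eta2\|\nabla_t\|^2+\tfrac\eta2\nu^2,\qquad L(W_0)\le L(W)+2\rho\|\nabla_0\|+2\rho^2.$$
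Using $2\rho\|\nabla_0\|\le\frac\eta4\|\nabla_0\|^2+4\rho^2/\eta$ and $T\nu^2\le\rho^2$, we obtain
$$L(W_T)\le L(W)+\vartheta-\tfrac\eta4\sum_{t<T}\|\nabla_t\|^2.$$
This proves the first claim.

Now suppose that $L(W)>\varepsilon'$ and that the round fails, meaning $L(W_T)>L(W)-\vartheta$. Then $\sum_{t<T}\|\nabla_t\|^2=O(\rho^2)$. By the Cauchy–Schwarz inequality, $\|W_t-W\|=O(\rho\sqrt T)$ for all $t\le T$. With $\mathcal H=\nabla^2\mathcal L(W)$, Taylor expansion of $P$ and $\nabla\mathcal L$ gives
$$W_{t+1}=W_t-\eta\nabla\mathcal L(W)-\eta\mathcal H(W_t-W)+O(\rho^2T).$$

By Theorem 3, $\mathcal H$ has a unit eigenvector $B$ with eigenvalue $-\lambda\le-\lambda_0$. Define
$$\chi_t=\langle B,W_t-W\rangle-\langle B,\nabla\mathcal L(W)\rangle/\lambda.$$
Then $\chi_{t+1}=(1+\eta\lambda)\chi_t+O(\rho^2T)$, and so
$$\chi_T-\chi_0=\big((1+\eta\lambda)^T-1\big)\big(\chi_0+O(\rho^2T/\lambda_0)\big).$$
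The left side is $O(\rho\sqrt T)$, and the first factor on the right is at least $\eta\lambda_0T$. Since $\rho T=T^{-1/2}$, failure implies
$$|\chi_0|=O\big(\rho/(\lambda_0\sqrt T)\big).\tag{9}$$

Given $W$, the event (9) depends only on $u$. Let $B_\parallel$ be the tangent component of $B$. Since $\mathcal L$ is constant along the normal space at $W$, the quadratic form of $\mathcal H$ vanishes on that space. Hence $\lambda_0\le|\langle B,\mathcal HB\rangle|\le3\|B_\parallel\|$. Also,
$$\chi_0=\text{const}+\rho\langle B_\parallel,u\rangle+O(\rho^2).$$
The component of $u$ along any unit vector has density at most $\sqrt N$. So (9) has probability $O(\lambda_0^{-2}\sqrt{N/T})$, which is at most $1/4$ for large $c_1$. □

## Appendix E. Proof of Theorem 7

The proof uses two technical lemmas from Subsection E.1. Let $\theta$ be a uniform angle, and define
$$T_j^+=\sum_i\frac{a_i\sin\psi_i}{\pi}\,\mathbb E_\theta\Big[(R_\theta v_i)^{\otimes j}\big((R_\theta v_i)^{\otimes j}\big)^\top\Big],\qquad L_+=\sum_{j\le q}\operatorname{tr}[(I-\Pi_j)T_j^+].$$
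We have $\operatorname{Tr}_1T_{j+1}^+=T_j^+$, $\operatorname{tr}T_j^+\le1$, and $\operatorname{rank}T_j^+\le k(j+1)$. So $L_+$ is identically zero or admissible with rank less than $m=k(q+1)^2$.

**Step 1: the expected loss.** By Lemmas 8 and 13, averaging over $\varphi$ gives
$$\mathbb E\big[yR_\varphi^{\otimes2j}X_{2j}\big]=\kappa_j\sqrt{\alpha_{2j}}\sum_i\frac{a_i\sin\psi_i}\pi\,\mathbb E_\theta(R_\theta v_i)^{\otimes2j}.$$
Since $\mathcal A_j[u^{\otimes2j}]=\|C_ju^{\otimes j}\|^2$, we get $\mathbb E\ell=-\sum_j\operatorname{tr}(\Pi_jT_j^+)$. This differs from $L_+$ by a constant.

**Step 2: $L_+$ controls the square loss.** For any complex tensor $A$, Lemma 13 and the Cauchy–Schwarz inequality give
$$|A^*H_j|\le2(j+1)^2\sum_ia_i\Big(\frac{\sin\psi_i}\pi\,\mathbb E_\theta\big|A^*(R_\theta v_i)^{\otimes j}\big|^2\Big)^{1/2}.$$
Since $\sum_ia_i\le1$, the right side is at most $2(j+1)^2(A^*T_j^+A)^{1/2}$. Hence $F_jF_j^\top\preceq4(q+1)^4T_j^+$. By (3),
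$$\mathcal R(W)\le\varepsilon_0+4(q+1)^4L_+(W).\tag{10}$$

**Step 3: the variance.** The coefficients of $\mathcal A_j$ are the entries of $\mathrm{Re}\,\Pi_j$ in a different order. Along a unit direction at $W\in\mathcal W$, the derivative of $\Pi_j\circ P$ has rank at most $2m$ and operator norm at most $2(j+1)$. Its squared Frobenius norm is therefore $O(mq^2)$. Also, $\alpha_{2j}\ge1/2$ and $|\kappa_j|^{-1}\le2(j+1)^2$.

Fix $\varphi$. Each real coordinate of $\nabla(\ell\circ P)(W)$ has the form $y\Phi$, where $\Phi$ is a polynomial of degree at most $2q$ in the pieces. By Lemma 8 and the preceding bounds, $\mathbb E\Phi^2=O(mq^7)$. Lemma 14 then gives
$$\mathbb E\|\nabla(\ell\circ P)(W)\|^2=O(Nmq^8),\qquad N=2m(1+Dm).$$

**Step 4: training the matrices.** Choose $q=O(\varepsilon^{-4})$ and $S=O(q^2/\varepsilon)$ so that $\varepsilon_0\le\varepsilon/8$. Take the parameters of Theorem 5 for accuracy $\varepsilon/(32(q+1)^4)$ and failure probability $\delta/3$.

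By Chebyshev's inequality, a fresh minibatch of size $n_{\rm b}$ has gradient error greater than $\nu$ with probability $O(Nmq^8/(n_{\rm b}\nu^2))$. A polynomial $n_{\rm b}$ makes this at most $\delta/(3TJ)$.

Consider a modified run in which every such inaccurate estimate is replaced by the exact gradient. Theorem 5 applies to the modified run, which agrees with the actual run with probability at least $1-\delta/3$. By (10), the actual run has $\mathcal R(W)\le\varepsilon/4$ with probability at least $1-2\delta/3$.

**Step 5: the output weights.** Lemmas 8, 9, and 14 give
$$\mathbb E\sum_j\|\hat p_j-p_j\|^2\le\frac{O(q)}{n_{\rm b}}\sum_j\|C_j\|^2=O\Big(\frac{qm}{n_{\rm b}}\Big).$$
For a polynomial $n_{\rm b}$, the sum is at most $\varepsilon/4$ with probability at least $1-\delta/3$. Since the $C_j$ are contractions, this sum bounds $\mathbb E(f_{W,\hat p}-f_{W,p})^2$. The triangle inequality now gives square loss at most $\varepsilon$. By Appendix A, each example is processed in polynomial time. □

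### E.1 Technical Lemmas

**Lemma 13** *Let $\|v\|=1$. The Hermite coefficient of order $j$ of $x\mapsto\sigma_\psi(v_{\mathbb C}^\top\overline x_{\mathbb C})$ equals $\mathbb E_\theta[w_j(\theta)(R_\theta v)^{\otimes j}]$ for a function $w_j$ satisfying*
$$\mathbb E_\theta|w_j|^2\le4(j+1)^4\,\frac{\sin\psi}\pi,\qquad\mathbb E_\theta w_{2j}=\kappa_j\,\frac{\sin\psi}\pi.$$
*Moreover, $|\kappa_j|\ge1/(2(j+1)^2)$.*

**Proof.** Expand $\sigma_\psi(z)=\sum_{n\in\mathbb Z}s_n|z|\mathrm e^{\mathrm in\arg z}$, where the $s_n$ are the Fourier coefficients of $\cos\theta\,\mathbb I(|\theta|\le\psi)$. This function takes values in $[0,1]$, so
$$\sum_n|s_n|^2\le s_0=\sin\psi/\pi.\tag{11}$$

For any $f$ with Hermite coefficients $H_j$, the degree-$j$ part of $u\mapsto\mathbb Ef(x+u)$ is $\langle H_j,u^{\otimes j}\rangle/\sqrt{j!}$. Put $z=v_{\mathbb C}^\top\overline x_{\mathbb C}$ and $t=v_{\mathbb C}^\top\overline u_{\mathbb C}$. For $n\ge0$, polar coordinates give
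$$\begin{aligned}\mathbb E\big[|z+t|\mathrm e^{\mathrm in\arg(z+t)}\big]&=\mathrm e^{\mathrm in\arg t}\,\mathrm e^{-|t|^2/2}\int_0^\infty\varrho^2\mathrm e^{-\varrho^2/2}I_n(\varrho|t|)\,\mathrm d\varrho\\&=\sqrt2\,\mathrm e^{\mathrm in\arg t}\,\Gamma\big(\tfrac{n+3}2\big)\sum_{l\ge0}\frac{(-1)^l\big(\frac{n-1}2\big)_l}{l!\,(n+l)!}\Big(\frac{|t|}{\sqrt2}\Big)^{n+2l}.\end{aligned}$$
Here $I_n$ is the modified Bessel function and $(\cdot)_l$ is the rising factorial. The second line follows by integrating the Bessel series and applying Kummer's identity $\mathrm e^{-s}{}_1F_1(a;b;s)={}_1F_1(b-a;b;-s)$ with $a=(n+3)/2$ and $b=n+1$.

On the other hand, $(R_\theta v)^\top u=\mathrm{Re}(\mathrm e^{\mathrm i\theta}t)$. For $j=n+2l$,
$$\mathbb E_\theta\big[\mathrm e^{-\mathrm in\theta}\big((R_\theta v)^\top u\big)^j\big]=2^{-j}\binom jl|t|^j\mathrm e^{\mathrm in\arg t}.$$
Compare the two formulas, and take conjugates for negative $n$. The claimed representation holds with
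$$w_j(\theta)=\sum_{|n|\le j,\ n\equiv j\ (\mathrm{mod}\ 2)}c_{j,|n|}\,s_n\,\mathrm e^{-\mathrm in\theta},$$
where, for $j=n+2l$,
$$c_{j,n}=(-1)^l\,\frac{2^{(j+1)/2}}{\sqrt{j!}}\,\Gamma\big(\tfrac{n+3}2\big)\big(\tfrac{n-1}2\big)_l.$$

We have $c_{0,0}=\sqrt{\pi/2}$ and $c_{1,1}=2$. For $j\ge2$,
$$c_{j,n}=(-1)^l(n^2-1)\beta_j,\qquad\beta_j=2^{(j-3)/2}\,\Gamma\big(\tfrac{j-1}2\big)\big/\sqrt{j!}\,.$$
In particular $c_{2j,0}=\kappa_j$ for all $j\ge0$, which gives the mean of $w_{2j}$. Finally, $\beta_2=\sqrt\pi/2$, $\beta_3=1/\sqrt6$, and
$$\frac{j-1}{j+3}\le\frac{\beta_{j+2}}{\beta_j}=\frac{j-1}{\sqrt{(j+1)(j+2)}}\le1.$$
The upper bound yields $|c_{j,n}|\le2(j+1)^2$, which together with (11) bounds $\mathbb E_\theta|w_j|^2$. The lower bound telescopes to $\beta_{2j}\ge3\beta_2/(4j^2-1)\ge1/(2j^2)$ for $j\ge1$. □

**Lemma 14** *For a positive zReLU network and every real polynomial $\Phi$ of degree at most $2q$ in $\xi_1,\dots,\xi_S$, we have $\mathbb E[y^2\Phi^2]\le O(q)\,\mathbb E\Phi^2$.*

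**Proof.** Gaussian hypercontractivity (Janson, 1997, Chapter 5) states that $\|\Phi\|_{L^s}\le(s-1)^{\deg\Phi/2}\|\Phi\|_{L^2}$ for $s\ge2$. At $s=2+1/q$, the factor is at most $\mathrm e$. Since $|\sigma_\psi(z)|\le|\mathrm{Re}\,z|$, we also have $\|f^\star\|_{L^{4q+2}}=O(\sqrt q)$. Hölder's inequality and $\operatorname{Var}(y\mid x)\le1$ give
$$\mathbb E[y^2\Phi^2]\le\|f^\star\|_{L^{4q+2}}^2\|\Phi\|_{L^{2+1/q}}^2+\mathbb E\Phi^2\le O(q)\,\mathbb E\Phi^2.\qquad\square$$
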